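# A Constant Price per Bit: Approximating the Blindfolded Traveler's Problem on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Blindfolded Traveler's Problem (BTP), in which an agent must reach a goal and learns whether an edge is blocked only by trying it. Saund, Choudhury, Srinivasa and Berenson proved NP-completeness of the simplified BTP, where the prior lists $N$ worlds and a failed attempt costs twice the edge weight. We ask how well this version can be approximated. On undirected graphs we give a deterministic polynomial-time $O(\log N)$-approximation to the optimal adaptive policy, using a search lemma of Belgi and Nutov. In quasi-polynomial time we improve the ratio to $O(\log N/\log\log N)$. This is optimal for quasi-polynomial time up to a constant factor, assuming the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. On directed graphs, even a ratio of $2^{\mathrm{poly}(N)}$ is NP-hard.

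## 1 Introduction

We consider a robot that must find its way by touch. Picture an arm reaching behind a panel, with a roadmap of possible motions and a list of hypotheses about the hidden obstacles. Each attempted motion takes time, and its outcome rules out some hypotheses. Saund et al. [1] formalized this task as the *Blindfolded Traveler's Problem*.

Their main theorem says that the simplified BTP is NP-complete. It leaves open how close an efficient planner can come to the optimum. They also give a factor-8 guarantee, but it compares fixed orderings of whole paths and needs an intractable path selection step. This leads to our question:

> How close to the best adaptive policy can an efficiently computed policy be?

The standard strategy is to repeatedly find a walk that halves the set of hypotheses. It loses one logarithm for the number of halvings and another because good walks are hard to find.

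Our key observation is that *a walk is hard to find only when it is very informative*. If a walk rules out hypotheses in a few large groups, a comparable walk is easy to compute. If it rules them out in many small groups, we may recover only a small fraction of them, but landing in a small group reveals many bits. We show that these effects cancel at all scales simultaneously.

For the simplified BTP with $N$ listed worlds, our contributions are:

- A reduction from approximation on undirected graphs to finding short, informative excursions. (Section 4)
- A polynomial-time strategy with ratio $O(\log N)$ on undirected graphs, for arbitrary weights and probabilities. (Section 5.1)
- A quasi-polynomial-time strategy with ratio $O(\log N/\log\log N)$ on undirected graphs. (Section 5.2)
- A conditional lower bound matching the second ratio, and a proof that such ratios are NP-hard on directed graphs. (Appendix B)

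## 2 Related Work

The BTP is a relative of the Canadian Traveler's Problem (CTP) [2], in which visiting a vertex reveals its incident edges. With a list of scenarios, the CTP is NP-hard even on disjoint paths [3]. Lim et al. [4] study this Bayesian CTP and obtain a polylogarithmic guarantee that depends on the smallest prior probability. We reuse their idea of planning in the graph where each edge takes its more likely state.

A second line of work asks the traveler to identify the true scenario in a known metric. Gupta et al. [5] give ratio $O(\log^2 n\log N)$ on $n$ points, and Belgi and Nutov [6] improve it to $O(\log^2N)$. Identification is conditionally hard within $\log^{2-\epsilon}n$ [5]. A traveler who only has to arrive can do better, because a likely world can be tried without being confirmed. For decision trees with uniform priors and unit costs, Li et al. [7] use entropy to prove an $O(\log N/\log\log N)$ bound for the greedy rule.

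Our subroutines draw on work on Group Steiner Tree and submodular orienteering. Section 5.2 adapts the recursive greedy method of Chekuri and Pál [8], including their use of higher arity. Section 5.1 calls the history search of Belgi and Nutov [6], which builds on Hajiaghayi and Yun [9]. It also borrows the random shift and telescoping ball volumes of [9], and the idea of fixing cheaply described breakpoints first, with doubling thresholds [9, 10]. These algorithms lose a factor logarithmic in the size of the solution or the graph. Our addition is a recursion whose loss on each group of worlds is proportional to the information that group reveals.

Our lower bounds for undirected graphs transfer those for Group Steiner Tree [11, 12] through the multi-target search problem of [3].

## 3 Problem Statement

### 3.1 The Simplified BTP

An instance $I$ consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$, rational weights $w\ge0$, a start $v_s$, a goal $v_g$, and $N$ worlds $x:\mathcal E\to\{0,1\}$ with rational probabilities $p(x)>0$. Every world contains a valid path from $v_s$ to $v_g$.

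The traveler may attempt any edge $e$ at its current vertex. If $x(e)=1$, it crosses and pays $w(e)$. Otherwise it stays and pays $2w(e)$. This is the case $\eta\equiv1$ of [1], where $\eta(e)$ is the fraction of an edge traveled before contact. It is the setting of their Theorem 1.

Unless stated otherwise, $\mathcal G$ is undirected, so every motion can be reversed. We write OPT for the least expected cost of an adaptive policy and $|I|$ for the input length. Logarithms are binary unless a base is shown, and are at least one in asymptotic bounds.

### 3.2 Approximability

**Theorem 1.** *The following hold for the simplified BTP on undirected graphs with $N$ listed worlds.*

*(a) A deterministic polynomial-time algorithm finds a policy of expected cost $O(\log N)\cdot\mathrm{OPT}$.*

*(b) For every integer $\beta\ge2$, a deterministic algorithm achieves ratio $O(1+\log_\beta N)$ in time $|I|^{O(\beta^2\log N)}$. In particular, ratio $O(\log N/\log\log N)$ is achievable in time $|I|^{O(\log^3N)}$.*

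*(c) No quasi-polynomial-time algorithm has ratio $o(\log N/\log\log N)$, unless the Projection Games Conjecture fails or $\mathrm{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. For fixed $0<\epsilon<1$, no polynomial-time algorithm has ratio $O(\log^{1-\epsilon}N)$, unless NP has zero-error quasi-polynomial-time algorithms.*

Sections 4 and 5 describe the algorithms. The proofs are in the appendix, which also extends the upper bounds to two related sensing models.

## 4 Planning by Information Gain

Fix an optimal policy $\pi^*$ and let $c^*(x)$ be its cost in world $x$. We may assume that it never retries an edge known to be blocked and follows simple paths between first attempts. It then makes at most $J=|\mathcal V|(|\mathcal E|+1)$ attempts. For a budget $B>0$, the *good* worlds are
$$G_B=\{x:c^*(x)\le B\}.$$
The algorithm does not know this set.

An *excursion* is a finite policy that leaves $v_s$ and ends by retracing its steps. For the analysis it may pass through $v_g$, although the actual traveler stops there. Given a belief $\mu$, the observations of an excursion partition the worlds into classes $Y$. Its *gain* in base $\beta$ is
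$$\mathrm{gain}_\beta=\mu(\text{the excursion visits }v_g)+\sum_Y\mu(Y)\log_\beta\frac1{\mu(Y)}.$$

A *$\beta$-explorer* receives $B$ and a belief $\mu$ whose nonzero probabilities are at least $1/(8N)$. It returns an excursion that costs $O(B)$ in every world. Whenever $\mu(G_B)\ge1/8$, the gain must be at least an absolute constant $c>0$.

**Lemma 1.** *Polynomially many calls to a $\beta$-explorer yield a policy of expected cost $O(1+\log_\beta N)\cdot\mathrm{OPT}$.*

**Lemma 2.** *There is a deterministic polynomial-time $2$-explorer.*

**Lemma 3.** *For every integer $\beta\ge2$ there is a deterministic $\beta$-explorer running in time $|I|^{O(\beta^2\log N)}$.*

Together these give Theorem 1(a) and (b).

## 5 Strategies for Finding Informative Excursions

### 5.1 Nested Search

Lemma 2 reduces to a problem about walks. Suppose each vertex $v$ of a graph carries a set $D_v$ of worlds. Run a walk on a set $X$ of worlds, letting each visited vertex $v$ *remove* the members of $D_v$ still present. The nonempty sets removed are the *pieces* of the walk. By default, $X$ is the support of the belief.

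**Theorem 2.** *Let $H$ be an undirected graph with nonnegative lengths and root $s$. Let $\mu$ be a belief on at most $N$ worlds, with $\mu(D_v)\le1/2$ for all $v$. Given $L>0$, a deterministic polynomial-time algorithm finds a walk from $s$ of length $O(L)$ with the following property. If the sets on some tree through $s$ of length at most $L$ cover probability at least $1/8$, then the pieces $Y$ of the walk satisfy*
$$\sum_Y\mu(Y)\log\frac1{\mu(Y)}=\Omega(1).$$

**History search.** Consider a prefix-closed set of *legal* words over $M$ letters. A rule, which we treat as an oracle, lists the legal next letters of a word. For words of equal length, let $\Delta$ be that length minus the length of their longest common prefix.

**Lemma 4** (Belgi and Nutov [6, Lemma 6]). *Let $Q\ge2$ be a power of two. With $(MQ)^{O(1)}$ time and oracle calls, one can build a layered graph with these properties.*

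1. *Each state in layer $t\in\{0,\dots,Q\}$ stores a legal word of length $t$. The initial state stores the empty word.*
2. *A state storing $\xi$ in a layer $t<Q$ has one transition for each legal next letter $z$, and no others. It leads to a state in layer $t+1$ whose word $\xi'$ ends in $z$.*
3. *Charge this transition $1+\Delta(\xi z,\xi')$. Every path from the initial state, called an execution, has total charge $O(Q\log Q)$, independently of $M$.*

We need a bound proportional to the actual length of an execution.

**Corollary 1.** *Property 3 can be strengthened so that every execution with $t$ transitions has charge at most $c_0t\log Q$, for an absolute integer $c_0$.*

*Proof.* Store all legal words of length at most two. For $t'=2,4,\dots,Q/2$, keep one word in layer $t'$ for each last letter and redirect incoming transitions to it. This adds at most $t'$ to the charge of an execution. From each kept word, apply Lemma 4 to its continuations of length $t'$. An execution of length $t$ pays $O(t'\log Q)$ for each power of two $t'\le t$. □

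**Scales.** Let $C$ be a sufficiently large absolute integer, and put $K_i=(i+C)^2$ for $i\ge-1$. Take the least $h$ for which
$$T:=K_0\cdots K_{h-1}\ge32\max\{N,|V(H)|\}.$$
Define $R_i$ for $i\ge-1$ by $R_0=T$ and $R_{i+1}=R_i/K_i$. Thus $R_h=1$.

Delete edges longer than $L$ and keep the component of $s$. Replace each edge of length $\ell$ by a path of $1+\lfloor\ell T/(8L)\rfloor$ unit edges, giving the new vertices empty sets. The resulting graph has polynomially many vertices, say $n$. Distances and closed balls below refer to this graph. Put $m=T\mu$ and $\theta_0=\lceil\log n\rceil$.

**Nets.** For $1\le i\le h$, define
$$\sigma_i(v)=\log\frac{|\mathrm{ball}(v,R_{i-2})|}{|\mathrm{ball}(v,R_{i+1})|}.$$
Call $v$ *$\theta$-cheap* at level $i$ if $\sigma_i(v)\le\lceil\theta\rceil$. Let $Z_{i,\theta}$ be a maximal set of such vertices with pairwise distances greater than $2R_{i+1}$.

**Values.** Let $Q_d$ be the least power of two that is at least $(d+C)^5$. Put $\lambda_d=c_0\log Q_d$ and $\Lambda_d=\sum_{j<d}\lambda_j$. The value of a walk $W$ at depth $d$ is
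$$\mathrm{val}_d(W)=\sum_{\text{pieces }Y}m(Y)\left(A\left\lfloor\log\frac1{\mu(Y)}\right\rfloor-\Lambda_d\right).$$
Here $A$ is an absolute constant such that
$$A\max\{1,\lfloor\log(T/R_{i-1})\rfloor\}\ge\Lambda_{2i}+1\qquad(i\ge0).\tag{1}$$
Such a constant exists because $\log(T/R_{i-1})$ and $\Lambda_{2i}$ are both $\Theta(i\log(i+C))$ for $i\ge2$. The term $\Lambda_d$ reserves part of each piece's information to pay for the $d$ enclosing searches.

**Algorithm 1: Solve$(i,d,k,a,b,X)$.** The call fills $k$ slots of scale $R_i$ with a walk from $a$ to $b$, run on $X$. It requires $\mathrm{dist}(a,b)\le3kR_i$.

If $k=1$:

1. If some $v\in\mathrm{ball}(a,5R_i)$ has $m(X\cap D_v)\ge R_i$, return $a\to v\to a\to b$ along shortest paths.
2. Otherwise, if $i=h$, return a shortest path from $a$ to $b$.
3. Otherwise, return Solve$(i+1,d,K_i+2,a,b,X)$.

If $k\ge2$, give the call the *price* $\theta=\theta_02^{d-2i+2}$:

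4. If $\theta>\theta_0$, or the prices of this call and its ancestors sum to more than $5000\theta_0$, return a shortest path from $a$ to $b$.
5. Otherwise, perform the search below.

**The search.** Put $Q=Q_d$ and $u=R_i/(d+C)^2$. The *stations* are $(0,a)$, $(k,b)$, and all pairs $(j,y)$ with
$$0<j<k,\quad y\in Z_{i,\theta},\quad\mathrm{dist}(a,y)\le3jR_i,\quad\mathrm{dist}(y,b)\le3(k-j)R_i.$$
A *leg* joins stations $(j,y)$ and $(j',y')$ with $j<j'$ and $\mathrm{dist}(y,y')\le3(j'-j)R_i$. A sequence of legs from $(0,a)$ defines a walk. Each leg is realized by Solve$(i,d+1,j'-j,y,y',X')$, where $X'$ is what the earlier legs leave of $X$.

Suppose a leg removes $m$-measure $m'$ and has $\mathrm{val}_{d+1}=v'$. Its *duration* is $\delta=1+\lfloor m'/u\rfloor$. It adds $\lfloor v'/u\rfloor$ to a counter that starts at zero and is capped at $Q$. If $\kappa$ is the updated counter, the leg is spelled by the letters
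$$(j',y',\kappa,r),\qquad r=\min\{\delta-1,Q\},\dots,1,0.$$
The legal words are the prefixes of spellings of leg sequences. A word is *complete* if it is empty or ends with $r=0$.

Apply Corollary 1. For each stored word, take the walk of all legs begun in it and append a shortest path to $b$. Return the candidate of largest $\mathrm{val}_d$.

**The top level.** For each $a\in\mathrm{ball}(s,T)$, follow a shortest path from $s$ to $a$, then Solve$(0,0,1,a,a,X)$ on the remaining worlds $X$. Keep the walk of largest $\mathrm{val}_0$.

### 5.2 Recursive Greedy

For Lemma 3 we work directly in $\mathcal G$. A *move* is an attempt at an edge $e$ from a given endpoint, together with an expected outcome. It ends where that outcome leaves the traveler. Its length is the integer $\lceil w(e)J/B\rceil$, and it carries the set $D$ of worlds giving the other outcome.

A *script* is a walk of moves, possibly empty. The traveler abandons it at the first unexpected outcome. Pieces are defined as before, and $D(W)$ denotes the union of the sets on a script $W$. Put
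$$f_j(W)=\sum_{\text{pieces }Y}\mu(Y)\left(\left\lfloor\log_\beta\frac1{\mu(Y)}\right\rfloor-j+1\right).$$

**Algorithm 2: Greedy$(j,a,b,\ell,X)$.** Call a move *allowed* if $\mu(X\cap D)\le\beta^{-j}$. Among the following scripts from $a$ to $b$ of length at most $\ell$, return one maximizing $f_j$, or fail if there is none.

1. A shortest script of allowed moves.
2. If $\beta^{-j}\ge1/(8N)$, all scripts $W_1z_1\cdots W_tz_tW_{t+1}$ with $0\le t\le\beta^2$. Each $z_l$ is an allowed move. Each $W_l$ is an output of Greedy at depth $j+1$, for some endpoints and integer budget at most $\ell$, on the worlds then remaining. The last script may instead be a shortest script of allowed moves.

A *plan* at $(a,X)$ runs Greedy$(1,a,b,\ell,X)$ for some $b$ and $\ell\le2J$. It then either stops or *branches*. To branch, it attempts one edge and continues, for each outcome, with a plan on the remaining worlds that give this outcome.

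The explorer enumerates all plans from $v_s$ on the support of $\mu$ that have at most $\beta$ branchings in total and length at most $2J$ along every branch. It selects one maximizing
$$F=\mu(\text{the plan visits }v_g)+\sum_{\text{scripts }W}f_1(W).$$
The traveler retraces its steps when the plan stops or a script is abandoned.

## 6 Conclusions

We strengthened the NP-completeness theorem for the simplified BTP to nearly matching approximation bounds on undirected graphs. Under the assumptions of Theorem 1(c), the best quasi-polynomial ratio is $\Theta(\log N/\log\log N)$, and polynomial time comes within a factor $O(\log\log N)$ of it.

Several questions remain. A polynomial-time ratio $o(\log N)$ would give ratio $o(\log^2k)$ for Group Steiner Tree with $k$ groups, improving on [6]. Our constants and exponents are large, and we have not implemented the algorithms. The upper bounds do not cover succinct priors or blockage fractions arbitrarily close to zero.

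# Appendix

## A Analysis of the Strategies

### A.1 From Excursions to Policies

*Proof of Lemma 1.* The policy is a sequence of *passes*. Before a pass, let $U$ be the set of worlds in which the goal has not been reached. We compute $U$ by simulating all $N$ worlds.

**One pass.** Give $x\in U$ the integer weight $\lfloor8Np(x)/p(U)\rfloor$. The total lies between $7N$ and $8N$. Let $\mu$ be the normalized weights. A pass with budget $B$ has $\lceil8(1+\log_\beta8N)/c\rceil$ rounds. In each round the traveler conditions $\mu$ on the observations of the current pass, calls the explorer, and executes the excursion. If its observations have probability zero under $\mu$, it waits for the next pass.

Suppose $p(U\cap G_B)\ge p(U)/2$. Then $\mu(G_B)\ge3/8$. By the chain rule for entropy, the expected gains of all rounds sum to at most $1+\log_\beta8N$.

Call an unfinished observation class $S$ *promising* if $\mu(G_B\mid S)\ge1/8$. Each promising class contributes at least $c\mu(S)$ to that sum. Hence in some round the promising classes have total mass at most $1/8$. The other unfinished classes contain good mass at most $1/8$. So the pass finishes $\mu$-mass at least $1/8$. This is integer weight at least $7N/8$, and therefore prior probability at least $p(U)/10$.

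**Doubling.** We use the standard argument for latency problems [13]. First explore all reachable zero-weight edges, at no cost. Every unfinished world then has $c^*(x)\ge w_{\min}$, the least positive weight. Phase $j\ge0$ consists of 14 passes with budget $B_j=2^jw_{\min}$.

Let $r_j$ be the unfinished probability after phase $j$, let $r_{-1}$ be its value before phase 0, and let $r_j^*=\Pr[c^*>B_j]$. Either all 14 passes satisfy the hypothesis above, or the unfinished probability drops below $2r_j^*$. Since $0.9^{14}<1/4$,
$$r_j\le r_{j-1}/4+2r_j^*.$$
We have $r_j^*=0$ once $B_j\ge2J\max_ew(e)$. Thus $r_j$ falls below $\min_xp(x)$, and so equals zero, after polynomially many phases.

The expected cost is $O(1+\log_\beta N)\,\Sigma$, where $\Sigma=\sum_{j\ge0}B_jr_{j-1}$. The recurrence gives
$$\Sigma\le B_0r_{-1}+\Sigma/2+4\sum_jB_jr_j^*\le\Sigma/2+9\,\mathrm{OPT}.$$
Hence $\Sigma\le18\,\mathrm{OPT}$. □

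### A.2 Nested Search

We prove Theorem 2. Below, a *call* is any call to Solve that can arise from the top level through legal words. By induction, every call has $i-1\le d\le2i$, and calls with $k=1$ have $d\ge i$. Every search has $d\le2i-2$ and $k\le K_{i-1}+2\le(d+C)^2+2$.

Put $\rho_i=R_i\prod_{j=i}^{h-1}(1+2/K_j)$. Then $R_i\le\rho_i\le2R_i$ and $\rho_i=(K_i+2)\rho_{i+1}$.

**Lemma 5.** *Every candidate walk of a call has length at most $13k\rho_i$ and stays within distance $(3k+2)R_i$ of $a$. Its $\mathrm{val}_d$ is at least the $m$-measure it removes. In a search, so is its $\mathrm{val}_{d+1}$.*

*Proof.* The first two claims are immediate for Lines 1, 2 and 4. For Line 3 they follow by induction from the identity for $\rho_i$ and from $(3K_i+8)R_{i+1}\le5R_i$. For Line 5 they follow by induction from the distance conditions on stations and legs.

For $i\ge1$, the call descends from a level-$(i-1)$ call in which the test of Line 1 failed. The same distance conditions keep the walk inside the ball tested there. Since the set of worlds only shrinks, every piece $Y$ has $m(Y)<R_{i-1}$. At every level we also have $\mu(Y)\le1/2$. Now apply (1). □

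**Lemma 6.** *The algorithm runs in polynomial time.*

*Proof.* In a search, each net point $y$ used by a station lies within $4R_{i-1}$ of $a$. The balls $\mathrm{ball}(y,R_{i+1})$ are disjoint, and
$$\mathrm{ball}(y,R_{i+1})\subseteq\mathrm{ball}(a,5R_{i-1})\subseteq\mathrm{ball}(y,R_{i-2}).$$
By cheapness there are at most $2^{\theta+1}$ such points. So the alphabet size and the number of direct recursive calls are $(2^\theta Q_d)^{O(1)}$.

Along a recursion stack the prices of the searches sum to $O(\log n)$, and their depths are distinct and less than $2h$. For $d\in\{2i,2i+1\}$ we have $Q_d\le2K_i^5$, so $\prod_{d<2h}Q_d\le T^{12}$. The total number of calls is therefore $(nT)^{O(1)}$. □

**The reference tour.** Assume the tree in Theorem 2 exists. After subdivision it has at most $T/8+|V(H)|\le T/4$ edges, so it has a closed tour through $s$ of at most $T/2$ steps.

For each covered world $x$, insert $\lfloor m(x)/2\rfloor$ waiting steps *labeled* $x$ at a vertex whose set contains $x$. The number of labeled steps is at most $T/2$ and at least $T/16-N\ge T/32$. Pad with unlabeled waiting steps to get a cyclic tour $\gamma$ of exactly $T$ steps. Given a shift $\omega$, cut the tour, starting at time $\omega$, into *level-$i$ cells* of $R_i$ steps.

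We define a tree of *reference calls*, specifying all arguments except $X$. The root represents the level-0 cell and has $a=b=\gamma(\omega)$.

- A call for one level-$i$ cell, with $i<h$, has the child given by Line 3. The child's boundary points are $a$, the $K_i+1$ tour points delimiting the subcells, and $b$. Its first and last slots are *connectors*, which contain no tour steps. Its other slots are the subcells.
- A call with $k\ge2$ replaces each $\theta$-cheap interior boundary point by a point of $Z_{i,\theta}$ within distance $2R_{i+1}$. These points and its two ends are its stations. Its children are the legs between consecutive stations, and they inherit the boundary points in between.
- A call for one connector or one level-$h$ cell has no children.

The endpoints of a call for one level-$i$ cell lie within $2R_{i+1}$ of the true ends of that cell. Hence consecutive boundary points at level $i$ are within $2R_i$ of each other before replacement. Since $4R_{i+1}\le R_i$, all reference stations and legs meet the required distance conditions.

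At price $\theta_0$ every vertex is cheap, so all children have $k=1$. Consequently no reference price exceeds $\theta_0$.

For a step $\tau$, let $P(\tau)$ be the total price of the reference calls containing it. Call $\tau$ *affordable* if $P(\tau)\le5000\theta_0$.

**Lemma 7.** *For some shift, at most $T/128$ steps are unaffordable.*

*Proof.* Let $s_i(\tau)$ be the sum of $\sigma_i$ over the two ends of the level-$i$ cell of $\tau$. The prices along the descent to $\tau$ start at $\theta_0$. Each later price is twice the previous one if the level is unchanged, and half of it otherwise.

Suppose price $\theta$ is followed by a doubling at level $i$. Then some end of the cell of $\tau$ is interior to the child, so it was not $\theta$-cheap. Thus $\theta<s_i(\tau)$. Summing a geometric series at each level, the prices followed by a doubling have total $U\le2\sum_is_i(\tau)$. Also $P(\tau)\le\theta_0+2U+(P(\tau)-U)/2$. Therefore
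$$P(\tau)\le2\theta_0+6\sum_is_i(\tau).$$

For uniform $\omega$ and $\tau$, each end of each cell of $\tau$ is a uniform time on the tour. For every vertex $v$, telescoping gives $\sum_i\sigma_i(v)\le3\log n$. So the mean of $P(\tau)$ is at most $38\theta_0$. Fix a shift attaining at most this mean and apply Markov's inequality. □

Fix such a shift. For a set $E$ of steps, let $\nu(E,X)$ count its affordable steps labeled by worlds in $X$. Then
$$\nu(E,X)\le|E|,\qquad\nu(E,X\setminus Y)\ge\nu(E,X)-m(Y).\tag{2}$$
Put $\varepsilon_d=\sum_{j\ge d}(1+\lambda_j)/(j+C)^2$. For large $C$ we have $\varepsilon_0\le1/256$.

**Lemma 8.** *Suppose a call and its ancestors follow the reference tree. If it represents the steps $E$ and receives the set $X$, then its output $W$ satisfies*
$$\mathrm{val}_d(W)\ge\nu(E,X)-\varepsilon_dk\rho_i.$$

*Proof.* We induct upward on the reference tree. Values are nonnegative by Lemma 5. This handles connectors and Line 4, where $\nu(E,X)=0$.

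Line 1 gives value at least $R_i\ge|E|$. In Line 2 we have $\nu(E,X)=0$, since a step labeled by $x\in X$ has $m(x)\ge2$ and would have triggered Line 1. Line 3 follows from the induction hypothesis.

For Line 5, follow the execution that spells the reference legs in order. At a complete word, start the next reference leg. Otherwise continue the countdown. This is always possible, because a transition preserves the last letter, and with it the station, the counter and the countdown.

A word of length $t$ has at most $k$ legs, so its walk removes measure at least $(t-k)u$. If the execution reaches layer $Q$, Lemma 5 gives a candidate of value at least $(Q-k)u\ge kR_i$. If the counter reaches $Q$, there is a candidate of value at least $Qu\ge kR_i$. Both cases suffice by (2).

Otherwise the execution ends at station $(k,b)$ with a complete word of length $t<Q$ and counter $\kappa<Q$. Let $Y^*$ be the union of the sets removed by all complete words on the execution. We claim that
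$$m(Y^*)\le\lambda_dtu.\tag{3}$$

For a word $\xi$, define $\phi_\xi(x)=t'/\delta$ if $x$ is removed by a leg of duration $\delta$ of which $\xi$ contains $t'$ letters. Put $\phi_\xi(x)=0$ for all other $x$. Appending a letter never decreases $\phi$, and it increases $\sum_xm(x)\phi(x)$ by at most $u$.

A transition from $\xi$ to $\xi'$ appends $z$, deletes back to the common prefix, and appends $\Delta(\xi z,\xi')$ letters. Hence
$$\sum_xm(x)\max\{0,\phi_{\xi'}(x)-\phi_\xi(x)\}\le u\,(1+\Delta(\xi z,\xi')).$$
A leg whose countdown was truncated cannot finish within $Q$ letters. So every $x\in Y^*$ rises from $\phi=0$ to $\phi=1$ during the execution. Summing over transitions and applying Corollary 1 proves (3).

Each reference leg was evaluated on a set containing $X\setminus Y^*$, and rounding its value loses at most $u$. The induction hypothesis and (2) give
$$\kappa u\ge\nu(E,X)-m(Y^*)-\varepsilon_{d+1}k\rho_i-ku.$$
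The walk $W'$ of the final word has $\mathrm{val}_{d+1}(W')\ge\kappa u$ and removes measure at least $(t-k)u$. Using (3),
$$\begin{aligned}
\mathrm{val}_d(W')&\ge\kappa u+\lambda_d(t-k)u\\
&\ge\nu(E,X)-\varepsilon_{d+1}k\rho_i-(1+\lambda_d)ku\\
&\ge\nu(E,X)-\varepsilon_dk\rho_i.
\end{aligned}$$
The search returns a walk at least as good. □

*Proof of Theorem 2.* Consider the top-level choice $a=\gamma(\omega)$. The initial path has value at least the measure it removes, which offsets its effect on $\nu$ by (2). Lemmas 7 and 8 give
$$\mathrm{val}_0\ge T/32-T/128-2T\varepsilon_0\ge T/64.$$
Thus the pieces satisfy $\sum_Y\mu(Y)\log(1/\mu(Y))\ge1/(64A)$.

Whether or not the tree exists, the walk has at most $27T$ steps by Lemma 5. Dropping partial traversals of subdivided edges gives a walk in $H$ with the same pieces and length at most $216L$. Lemma 6 bounds the time. □

*Proof of Lemma 2.* Let $\bar x$ give each edge its more likely state under $\mu$. Put $D_e=\{x:x(e)\ne\bar x(e)\}$, so that $\mu(D_e)\le1/2$.

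If $\bar x$ has a valid path to the goal of weight at most $B$, follow it until blocked. Every world either reaches the goal or ends in a class of mass at most $1/2$. The gain is at least 1.

Otherwise build $H$ on $\mathcal V$ with root $v_s$. For each edge $e$ valid in $\bar x$, add a new vertex adjacent to both its endpoints. For each other edge $e$, add a pendant vertex at each endpoint. These new edges have length $w(e)$ and the new vertices carry $D_e$. Original vertices carry empty sets.

Feed $\pi^*$ the outcomes of $\bar x$. Stop when it is undefined, or just before the total attempted weight would exceed $B$. This run does not reach the goal. Any listed world agreeing with all its outcomes therefore costs $\pi^*$ more than $B$. So the attempted edges give a tree through $v_s$ in $H$, of length at most $2B$, whose sets cover $G_B$.

Apply Theorem 2 with $L=2B$. Whenever the walk enters a new vertex for $e$, the traveler attempts $e$, crossing back if the walk turns around. It retraces its steps at the first disagreement with $\bar x$, or when the walk ends. The cost is $O(B)$, and each piece is an observation class. The gain is thus $\Omega(1)$ whenever $\mu(G_B)\ge1/8$. □

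### A.3 Recursive Greedy

**Lemma 9.** *Let $P$ be a script from $a$ to $b$ of length at most $\ell$. Suppose its moves are allowed at depth $j$ on $X$, and $\mu(X\cap D(P))\le\beta^{1-j}$. Then Greedy$(j,a,b,\ell,X)$ returns a script $W$ with $f_j(W)\ge\mu(X\cap D(P))$.*

*Proof.* Every piece produced at depth $j$ has mass at most $\beta^{-j}$, so it contributes nonnegatively to $f_{j+1}$. Moreover, $f_j$ equals $f_{j+1}$ plus the mass removed. If $\beta^{-j}<1/(8N)$, allowed moves remove nothing and the claim holds. We proceed by downward induction on $j$.

Build a candidate in rounds. Let $X'$ be the worlds remaining. Let $P_l$ be the longest prefix of the unused part of $P$ with $\mu(X'\cap D(P_l))\le\beta^{-j-1}$. The recursive call with the endpoints and length of $P_l$ returns $W_l$ with
$$f_{j+1}(W_l)\ge\mu(X'\cap D(P_l)).$$
Append $W_l$, followed by the next move $z_l$ of $P$ if there is one. A round that includes $z_l$ removes all of $X'\cap D(z_l)$. By maximality of $P_l$,
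$$f_j(W_lz_l)\ge\mu(X'\cap D(P_l))+\mu(X'\cap D(z_l))>\beta^{-j-1}.$$

After $\beta^2$ such rounds the value exceeds $\beta^{1-j}$. In that case finish with a shortest allowed script, which is no longer than the rest of $P$.

If $P$ is exhausted earlier, each world of $X\cap D(P)$ is either removed by the candidate $W$ or counted in some $X'\cap D(P_l)$. Then
$$\mu(X\cap D(P))\le\mu(X\cap D(W))+\sum_lf_{j+1}(W_l)\le f_j(W).\qquad\square$$

*Proof of Lemma 3.* Greedy has depth $O(\log N)$, and each call makes $|I|^{O(\beta^2)}$ direct recursive calls. There are $|I|^{O(\beta)}$ plans. This gives the time bound. Each branch attempts total weight at most $2B$, so the cost is $O(B)$. Since pieces are observation classes, the gain is at least $F$. It remains to exhibit a plan with $F\ge\mu(G_B)/2$.

Truncate each branch of $\pi^*$ before its attempted weight exceeds $B$, and treat undefined outcomes as leaves. Each branch now has rounded length at most $2J$. Every good world ends at a goal leaf.

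Start at the root with $X$ equal to the support of $\mu$. Keeping $X$ fixed, follow the outcomes that are more likely within $X$. Stop at a leaf, or just before an attempt that splits $X$ into two parts, each of mass greater than $1/\beta$. The script $P$ traced so far meets the conditions of Lemma 9 with $j=1$. Replace it by the output $W$ of Greedy with the same endpoints and with budget equal to the length of $P$. If we stopped at an attempt, branch on it and repeat in both subtrees with the remaining worlds.

By induction, a set $X$ produces at most $\max\{0,\beta\mu(X)-1\}$ branchings. So the explorer enumerates this plan.

Follow a good world through the plan. There are three cases.

- It is removed by a script. These worlds have mass at most $\sum_Wf_1(W)$, since every piece has mass at most $1/\beta$.
- It is not removed, but belongs to $X\cap D(P)$ for one of the replaced scripts $P$. By Lemma 9, these worlds also have mass at most $\sum_Wf_1(W)$.
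- It agrees with a whole branch of the truncated policy. That branch ends at $v_g$, and so does the corresponding branch of the plan.

Hence $\mu(G_B)\le2F$. □

### A.4 Other Sensing Models

**Corollary 2.** *Theorem 1(a) and (b) hold for the Bayesian CTP on undirected graphs with $N$ listed worlds. With an extra factor $O(1/\eta_0)$, they also hold for the BTP on undirected graphs with $N$ listed worlds and observed blockage fractions in $[\eta_0,1]$, where $\eta_0>0$.*

*Proof.* For the CTP, attach to each endpoint of each edge a zero-weight pendant edge with the same validity. The CTP and the resulting simplified BTP simulate each other at no extra cost.

In the second model, a failed attempt costs $2\eta(e)w(e)$ and reveals $\eta(e)$. At each endpoint of $e$, attach an always-valid edge of weight $w(e)$ leading to a new vertex. Give this vertex one zero-weight pendant edge for each possible observation from that endpoint, valid exactly in the worlds producing it.

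An original attempt costs at least $\eta_0w(e)$ and can be simulated in this simplified instance for at most $3w(e)$. Conversely, a visit to the new vertex can be simulated by attempting $e$ and returning, for at most $2w(e)$. The ratio grows by at most $6/\eta_0$. □

## B Hardness of Approximation

### B.1 Undirected Graphs

Group Steiner Tree asks for a cheapest tree that contains a root and meets each of $k$ vertex sets. We use two known bounds.

- For fixed $\epsilon>0$, it has no polynomial-time ratio $O(\log^{2-\epsilon}k)$ unless NP has zero-error quasi-polynomial-time algorithms [11].
- It has no quasi-polynomial-time ratio $o(\log^2k/\log\log k)$ unless the Projection Games Conjecture fails or $\mathrm{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$ [12, Appendix C].

*Proof of Theorem 1(c).* Suppose the BTP has ratio $\alpha(N)$, which we may take to be nondecreasing. Take a Group Steiner instance with optimum $L$. Make all its edges always valid and start at its root.

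Create one equally likely world per group. Join every vertex $v$ to a new goal by a zero-weight edge, valid exactly when $v$ belongs to the group of the true world. Touring an optimal tree and trying the goal edges shows that $\mathrm{OPT}\le2L$.

Under any policy, all unfinished worlds give the same observations, so they follow a single walk. Take the shortest prefix by which at least half the worlds have finished. More than half the worlds pay at least its length. For the approximate policy, that length is therefore at most $4\alpha(k)L$.

This prefix meets at least half the groups. Delete them and repeat. The union of $O(\log k)$ prefixes gives a Group Steiner ratio of $O(\alpha(k)\log k)$, and both claims follow. □

### B.2 Directed Graphs

**Theorem 3.** *For every fixed integer $r\ge1$, approximating the simplified BTP on directed graphs within $2^{N^r}$ is NP-hard, even when every world has a valid path to the goal.*

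*Proof.* Take a 3-CNF formula with $n$ variables and $N-1$ clauses. Use a uniform prior on a null world and one world per clause. Arcs are always valid and have weight zero unless stated otherwise.

Create vertices $u_0=v_s,u_1,\dots,u_n$. Join $u_{i-1}$ to $u_i$ by two directed routes, one through each literal of variable $i$. From each literal vertex, add a probe arc to a private vertex, and a return arc. The probe is valid exactly in the worlds whose clause contains that literal.

Arcs of weight 1 lead from $u_n$ to two rooms. The first room has an arc to the goal that is valid only in the null world. The second has one that is valid only in the other worlds. Both also have an always-valid route to the goal of weight $N2^{N^r+1}$, a number with polynomially many bits.

If the formula is satisfiable, follow a satisfying assignment and try its probes. Some probe succeeds exactly when the world is not null. The traveler can then choose the right room, so $\mathrm{OPT}=1$.

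If it is unsatisfiable, the assignment that a policy follows in the null world falsifies some clause. The world of that clause gives the same observations until a room is entered. One of these two worlds must use the expensive route, so $\mathrm{OPT}\ge2^{N^r+1}$. □
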